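\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}

\title{Relaxation times add:\\ generalization for slowly mixing Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalization bounds for dependent data usually multiply the complexity $v$ of the loss class by a mixing time. We show that for every stationary Markov chain this product can be replaced by the sum of the $v$ longest relaxation times, defined as the reciprocal singular values of the generator. Each slow mode is therefore paid for only once. The bound holds for the ordinary empirical risk, needs no reversibility, aperiodicity or metric, and does not depend on the size or dimension of the state space. Complexity may be measured by log-cardinality or by mutual information. For every reversible chain with nonnegative spectrum the sum is optimal up to a constant factor. For perturbed periodic and quasiperiodic motion the bound takes effect long before the chain has mixed.
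\end{abstract}

\section{Introduction}

To estimate the risks of $e^{v}$ hypotheses simultaneously and to a fixed accuracy, about $v$ independent observations are enough. When the observations come from one trajectory of a random dynamical system, one would like to know what takes the place of the number $v$.

The standard answer is $v\tau$, where $\tau$ is the time the system needs to forget its state. It can be obtained by cutting the trajectory into nearly independent blocks (\cite{yu}, \cite{mohri}). For Markov chains it also follows from a union bound and a concentration inequality, where $1/\tau$ is the spectral gap (\cite{gillman}, \cite{lezaud}), the pseudo-spectral gap (\cite{paulin}) or the singular value gap of the generator (\cite{chatterjee}, \cite{huang}). For the square loss the mixing time can be moved into a burn-in condition (\cite{ziemann1}, \cite{ziemann2}), where it still multiplies the complexity.

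Often this answer is far too pessimistic. A molecule with two conformations has one very slow degree of freedom and many fast ones, and there is no reason why the slow one should be charged to every parameter of the model. Maurer \cite{maurer} proposed that the mixing time should enter the sample complexity additively, and that recurrence matters more than mixing. His approach estimates the distance of new data from the sample path. It uses the largest training loss instead of the average, needs data of low intrinsic dimension and assumes $\varphi$-mixing. His guarantee for the decay of the estimate again contains the product of the mixing time and a covering number.

Here we determine the additive law for Markov chains. A chain with transition operator $P$ has a whole sequence of relaxation times $\tau_1\geq\tau_2\geq\dots$, the reciprocals of the singular values of $I-P$ on functions of mean zero. Let $\mu$ be the invariant distribution, $v$ a positive integer, and $\F$ a class of at most $e^{v}$ losses with values in $[0,1]$. A special case of our result is that, with probability at least $1-\delta$, all $f\in\F$ obey
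\begin{equation*}
\int f\,d\mu\leq\frac{2}{n}\sum_{i=1}^{n}f(X_i)+K\,\frac{\tau_1+\tau_2+\dots+\tau_v+\tau_1\ln(1/\delta)}{n},
\end{equation*}
where $K$ is an absolute constant. For independent data every $\tau_j$ is at most $1$, and this is the classical bound. If all relaxation times equal $\tau$ we recover $v\tau$. For the molecule the sum is of order $\tau+v$. Singular values also register deterministic motion. For a noisy rotation by the golden angle, with mixing time $\tau$, the sum is $O(v+(v\tau)^{1/3})$.

A union bound over worst-case tail estimates cannot give this. With probability about $e^{-n/\tau}$ the molecule never changes its conformation, so no better tail bound holds for all single losses. We use instead that a learning algorithm can bias the distribution of the sample only along slow directions, and that a bias along few directions can be described with little information. The first observation is a finite-sample relative of the theory of Donsker and Varadhan (\cite{dv}, see also \cite{guillin}). Mutual information was introduced as a measure of overfitting in \cite{russo} and \cite{xu} and combined with chaining in \cite{asadi}. Eigenvalues beyond the gap have been used to sample from multimodal distributions (\cite{ge}, \cite{koehler}). We know of no earlier finite-sample generalization bound in terms of their partial sums.

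Altogether we obtain a bound for all stationary Markov chains in which the relaxation times add, lower bounds which show that they must, and a quantitative form of the principle that recurrence can substitute for mixing.

\section{Notation and preliminaries}

We write $[n]=\{1,\dots,n\}$. The letter $K$ denotes absolute constants which may change between occurrences, while $C=2000$ throughout.

The state space $\mathcal{X}$ is standard Borel. The sample path $\X=(X_1,\dots,X_n)$ comes from a stationary Markov chain with kernel $P$ and invariant distribution $\mu$, and its law is $\PP$. We write $\mu f=\int f\,d\mu$ for the risk, $\hat\mu f=\frac1n\sum_i f(X_i)$ for the empirical risk and $\sigma(f)^2$ for the variance of $f$ under $\mu$. Inner products, norms and distances are those of the real space $L_2=L_2(\mu)$, and $L_2^0$ is the subspace of functions with mean zero. The generator is $L=I-P$. By stationarity
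\begin{equation}
\langle u,(I-P^m)u\rangle=\tfrac12\,\E\big(u(X_1)-u(X_{1+m})\big)^2\geq0. \label{form}
\end{equation}
The chain is called \emph{positive} if $P$ is self-adjoint and positive semidefinite on $L_2$. Lazy reversible chains are positive, and so are reversible diffusions observed at equal time steps.

Relative entropy is denoted $\KL$ and mutual information $I(\cdot\,;\cdot)$. Besides the chain rule, convexity and data processing we use three standard facts (see e.g.\ \cite{pw}). First, $\int(\sqrt p-\sqrt q)^2\leq\KL(p\|q)$ for probability densities $p,q$. Second, if $\X$ has law $\Q$ and conditional law $\Q_W$ given $W$, then
\begin{equation}
\E\,\KL(\Q_W\|\PP)=\KL(\Q\|\PP)+I(W;\X). \label{golden}
\end{equation}
Third, let $U$ be a random vector in a Euclidean space of dimension at most $k$ with $\E\|U\|^2\leq s^2$, and let $\xi$ be an independent, centered, isotropic Gaussian vector in that space with $\E\|\xi\|^2=s^2/16>0$. Then
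\begin{equation}
I(U;U+\xi)\leq\tfrac k2\ln17\leq\tfrac32k. \label{channel}
\end{equation}

If $\Q\ll\PP$, the \emph{occupation density} of $\Q$ is the function $\rho$ with $\E_{\Q}\,\hat\mu f=\int f\rho\,d\mu$ for all bounded $f$. The occupation density of $\Q_W$ is written $\rho_W$, in a jointly measurable version. We measure the distance of a density from $1$ by the triangular discrimination
\begin{equation*}
\Delta(\rho)=\int\psi(\rho)\,d\mu,\qquad\psi(x)=\frac{(x-1)^2}{x+1}=x-3+\frac4{x+1}.
\end{equation*}
The function $\psi$ is convex, and
\begin{equation}
\|\sqrt\rho-1\|^2\leq\Delta(\rho)\leq2\|\sqrt\rho-1\|^2. \label{hell}
\end{equation}

\section{Relaxation times and generalization}

\begin{definition}
A finite-dimensional subspace $S\subseteq L_2^0$ is a slow space for the time $t>0$ if
\begin{equation*}
\dist(u,S)\leq t\,\|Lu\|\quad\text{for all }u\in L_2^0.
\end{equation*}
The $j$-th relaxation time $\tau_j$ is the infimum of all $t$ which have a slow space of dimension less than $j$. For real $v\geq0$ we set $T(v)=\int_0^v\tau_{\lceil x\rceil}\,dx$, so that $T(k)=\tau_1+\dots+\tau_k$ for integers $k$.
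\end{definition}

Thus a slow space approximately contains every observable which hardly changes in $t$ steps. Unless stated otherwise we assume $\tau_1<\infty$. Then $L$ is invertible on $L_2^0$, because it is bounded below and a contraction has the same fixed vectors as its adjoint. The $\tau_j$ are the singular values of $L^{-1}$ in the min-max sense, which does not require compactness. The number $1/\tau_1$ is the gap of \cite{chatterjee}. For a reversible chain with eigenvalues $\lambda_1\geq\lambda_2\geq\dots$ on $L_2^0$ we have $\tau_j=1/(1-\lambda_j)$. The function $T$ is concave and nondecreasing, and $T(v)\leq v\tau_1$.

\medskip\noindent\textbf{Example 1.} Metastability. Let $\mu$ be a smooth mixture of distributions $\mu_0,\dots,\mu_k$ on a Euclidean space, each with Poincar\'e constant at most $c$. Observe the Langevin diffusion of $\mu$ at time steps $h$. If $\mu_iu=0$ for all $i$, then $\|u\|^2\leq c\int|\nabla u|^2d\mu$. By the min-max principle $\tau_{k+1}\leq(1-e^{-h/c})^{-1}$ (compare \cite{ge}, \cite{koehler}). In any dimension, therefore,
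\begin{equation*}
T(v)\leq k\tau_1+(1+c/h)\,v.
\end{equation*}
The barriers between the components affect only the first term.

\medskip\noindent\textbf{Example 2.} Hidden states. Given the chain, draw $Y_i$ independently from distributions determined by $X_i$. The $Y_i$ may be noisy labels or noisy images of any dimension. The transition operator of $(X_i,Y_i)$ acts as $P$ on functions of $x$ and vanishes on their orthogonal complement. Passing to this chain therefore increases $T(v)$ by at most $v$.

\medskip\noindent\textbf{Example 3.} For Brownian motion on the $d$-dimensional torus, observed at small time steps, the Fourier basis gives $\tau_j\asymp1+\tau_1j^{-2/d}$, with constants depending on $d$. For $v\geq2$ the sum $T(v)$ has order $v+\tau_1$ if $d=1$, order $v+\tau_1\ln v$ if $d=2$, and order $v+\tau_1v^{1-2/d}$ if $d\geq3$.

\medskip
Nonreversible examples follow in Section \ref{sec:rec}. The first part of the main result holds for all chains. The second shows that for positive chains the relaxation times contribute only an additive correction to what the central limit theorem predicts for the given class.

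\begin{theorem}\label{main}
Let $\F$ be a finite class of measurable functions $f:\mathcal{X}\to[0,1]$ and $v=\ln(2|\F|)$.

(i) Let $\delta\in(0,1)$ and
\begin{equation*}
\epsilon^2=C\,\frac{T(v)+\tau_1\ln(e/\delta)}{n}.
\end{equation*}
With probability at least $1-\delta$, every $f\in\F$ satisfies
\begin{equation*}
|\mu f-\hat\mu f|\leq2\sigma(f)\,\epsilon+\epsilon^2,\qquad\text{and hence}\qquad\mu f\leq2\hat\mu f+6\epsilon^2.
\end{equation*}

(ii) Let the chain be positive and put $G(\F)=\lim_{n\to\infty}\sqrt n\,\E\max_{f\in\F}(\mu f-\hat\mu f)$. Then for every $n$
\begin{equation*}
\E\max_{f\in\F}(\mu f-\hat\mu f)\leq K\,\frac{G(\F)}{\sqrt n}+2C\,\frac{T(v)+\tau_1}{n}.
\end{equation*}
\end{theorem}

\noindent\textbf{Remark 1.} If $P^m$ has norm $a<1$ on $L_2^0$, then $(1-a)\|u\|\leq\|(I-P^m)u\|\leq m\|Lu\|$, so $\tau_1\leq m/(1-a)$. It follows that $\tau_1$ is at most a constant multiple of the $\varphi$-mixing time and of the inverse pseudo-spectral gap. Up to constants, $T(v)$ is therefore never larger than the products $v\tau$ mentioned in the introduction.

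\medskip\noindent\textbf{Remark 2.} For a finite irreducible reversible chain, $T(v)$ increases from the usual relaxation time at $v=1$ to Kemeny's constant $\sum_j(1-\lambda_j)^{-1}$, the mean time to hit a state drawn from $\mu$. Small classes are governed by relaxation and large ones by hitting.

\medskip\noindent\textbf{Remark 3.} If the chain starts from a distribution with density at most $M$ relative to $\mu$, then (i) holds with $\ln(eM/\delta)$ in place of $\ln(e/\delta)$, because probabilities increase at most by the factor $M$.

\medskip
The dynamics enter the proof of (i) only through the next lemma, which is proved in Section \ref{app:lemma}.

\begin{lemma}\label{slow}
Let $\Q$ be a law on $\mathcal{X}^n$ with $D=\KL(\Q\|\PP)<\infty$, and let $r$ be the square root of its occupation density.

(i) For all integers $m\geq0$ we have $\langle r,(I-P^m)r\rangle\leq m(2D+1)/n$.

(ii) If $S$ is a slow space for $t$, then $\dist(r,S+\R)^2\leq4t(2D+1)/n$, where $\R$ stands for the constant functions.
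\end{lemma}

From it we derive a bound on how far any limited amount of information about the path can distort the occupation density.

\begin{theorem}\label{info}
Let $\X$ have law $\Q$ with $D=\KL(\Q\|\PP)<\infty$. Let $W$ be a random variable in a standard Borel space with $I(W;\X)\leq v<\infty$. Then
\begin{equation*}
\E\,\Delta(\rho_W)\leq C\,\frac{T(v)+\tau_1(D+1)}{n}.
\end{equation*}
\end{theorem}

By the lemma, $\sqrt{\rho_W}$ is close to a fixed space of dimension about $v/6$. A vector in such a space can be described well with only $v/2$ units of information. Half of the information in $W$ can thus be discarded at a small cost, and the step can be repeated.

\begin{proof}
Fix $\Q$. A \emph{summary} is any standard Borel random variable $W$ jointly distributed with $\X$, with $I(W;\X)<\infty$. Write $r_W=\sqrt{\rho_W}$. A \emph{coarsening} of $W$ is a summary $W'$ generated from $W$ by a Markov kernel, without further access to $\X$. In this case $\rho_{W'}=\E[\rho_W|W']$. Put
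\begin{equation*}
d(W,W')=\big(\E\|r_W-r_{W'}\|^2\big)^{1/2}\leq\sqrt2.
\end{equation*}
This quantity satisfies the triangle inequality along successive coarsenings.

\emph{Step 1: two properties of coarsenings.} For any $L_2$-valued function $Z$ of $W'$,
\begin{equation}
d(W,W')^2\leq2\,\E\|r_W-Z\|^2. \label{est}
\end{equation}
To see this, work at a fixed point of $\mathcal{X}$ and let $a=\E[r_W|W']$, so that $0\leq a\leq r_{W'}$. Then
\begin{equation*}
\E[(r_W-r_{W'})^2|W']=2r_{W'}(r_{W'}-a)\leq2(r_{W'}^2-a^2).
\end{equation*}
The right side is twice the conditional variance of $r_W$, and (\ref{est}) follows by integration. Next, for $x,y\geq0$,
\begin{equation*}
\psi(x)-\psi(y)-\psi'(y)(x-y)=\frac{4(x-y)^2}{(x+1)(y+1)^2}\leq4(\sqrt x-\sqrt y)^2,
\end{equation*}
because $(\sqrt x+\sqrt y)^2\leq(x+1)(y+1)$. Insert $x=\rho_W$ and $y=\rho_{W'}$. As $\psi'$ is bounded, the linear term has expectation zero, and
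\begin{equation}
\E\,\Delta(\rho_W)\leq\E\,\Delta(\rho_{W'})+4\,d(W,W')^2. \label{pyth}
\end{equation}

\emph{Step 2: levels of information.} Let $b=\lceil(D+\frac12)/6\rceil$, so that $b\leq D+1$. For $j\geq0$ put $k_j=2^jb$ and $v_j=6k_j$. Say that $W$ has level $j$ if $I(W;\X)\leq v_j$. For $j\geq1$ define
\begin{equation*}
A_j=\sup_W\E\,\Delta(\rho_W),\qquad e_j=\sup_W\,\inf_{W'}\,d(W,W')^2,
\end{equation*}
where $W$ ranges over summaries of level $j$, and $W'$ over coarsenings of $W$ of level $j-1$. These numbers are finite, and (\ref{pyth}) gives
\begin{equation}
A_j\leq A_{j-1}+4e_j\qquad(j\geq2). \label{tele}
\end{equation}

A nonnegative unit vector $r$ satisfies $\|r-1\|^2=2(1-\mu r)\leq2(1-(\mu r)^2)=2\,\dist(r,\R)^2$. Apply Lemma \ref{slow}(ii) to $\Q_W$ with $S=\{0\}$ and average, using (\ref{golden}). For $W$ of level $1$ this gives
\begin{equation*}
\E\|r_W-1\|^2\leq\frac{16\tau_1(D+\frac12+v_1)}{n}\leq\frac{288\,b\,\tau_1}{n}=:B.
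\end{equation*}
So $A_1\leq2B$ by (\ref{hell}). Also $e_1\leq2B$, by (\ref{est}) with constant $W'$ and $Z=1$.

\emph{Step 3: halving the information.} We claim that for $j\geq2$
\begin{equation}
e_j\leq\frac{120\,k_j\tau_{k_j}}{n}+\frac{e_j+e_{j-1}}{4}. \label{rec}
\end{equation}
Let $W$ have level $j$, and fix $s>\sqrt{e_j}+\sqrt{e_{j-1}}$ and $t>\tau_{k_j}$. Coarsening twice, we find a coarsening $V$ of $W$ of level $j-2$ with $d(W,V)\leq s$. Let $S$ be a slow space for $t$ of dimension less than $k_j$, and let $\Pi$ be the orthogonal projection onto $S+\R$. The vector $U=\Pi(r_W-r_V)$ lies in a space of dimension at most $k_j$, and $\E\|U\|^2\leq s^2$. Take $\xi$ as in (\ref{channel}), independent of $(\X,W,V)$, and set
\begin{equation*}
W'=(V,\,U+\xi).
\end{equation*}
This is a coarsening of $W$. It has level $j-1$, since
\begin{equation*}
I(W';\X)=I(V;\X)+I(U+\xi;\X\,|\,V)\leq v_{j-2}+I(U;U+\xi)\leq v_{j-2}+\tfrac32k_j=v_{j-1}.
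\end{equation*}
The vector $Z=\Pi r_V+U+\xi=\Pi r_W+\xi$ is a function of $W'$. Lemma \ref{slow}(ii), identity (\ref{golden}) and $D+\frac12\leq v_j/4$ give
\begin{equation*}
\E\|r_W-Z\|^2=\E\|r_W-\Pi r_W\|^2+\frac{s^2}{16}\leq\frac{8t(D+\frac12+v_j)}{n}+\frac{s^2}{16}\leq\frac{60\,tk_j}{n}+\frac{s^2}{16}.
\end{equation*}
By (\ref{est}) we get $e_j\leq120\,tk_j/n+s^2/8$. Let $t$ and $s$ decrease to their lower limits. Since $(\sqrt{e_j}+\sqrt{e_{j-1}})^2\leq2(e_j+e_{j-1})$, this proves (\ref{rec}).

\emph{Step 4: summation.} If $v\leq v_1$, the bound on $A_1$ finishes the proof. Otherwise let $J\geq2$ be minimal with $v_J\geq v$, so that $k_J\leq v$. Because the relaxation times decrease, $k_j\tau_{k_j}\leq2(T(k_j)-T(k_{j-1}))$. Summing (\ref{rec}) and moving the terms $e_2,\dots,e_J$ to the left gives
\begin{equation*}
\sum_{j=2}^Je_j\leq\frac{480\,T(v)}{n}+\frac{e_1}{2}.
\end{equation*}
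With (\ref{tele}) we conclude that
\begin{equation*}
A_J\leq6B+\frac{1920\,T(v)}{n}\leq\frac{1728\,\tau_1(D+1)+1920\,T(v)}{n}.\qedhere
\end{equation*}
\end{proof}

The self-referring inequality (\ref{rec}) is what avoids logarithmic factors. It is similar in spirit to the contraction principle of \cite{vanhandel}.

\begin{proof}[Proof of Theorem \ref{main}(i)]
Let $\rho$ be a probability density and $h=\sqrt\rho-1$. For $0\leq f\leq1$,
\begin{equation}
\Big|\int f\rho\,d\mu-\mu f\Big|=\Big|\int(f-\mu f)(2h+h^2)\,d\mu\Big|\leq2\sigma(f)\sqrt{\Delta(\rho)}+\Delta(\rho). \label{bern}
\end{equation}
Suppose that the event $E$, that some $f$ violates the first inequality in (i), has probability greater than $\delta$. Let $\Q=\PP(\cdot\,|E)$, so that $\KL(\Q\|\PP)<\ln(1/\delta)$. Let $W$ record the first violating function, in a fixed order, and the sign of its deviation. Then $I(W;\X)\leq v$ under $\Q$.

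Given $W$, the function and the sign are fixed, so the violation persists after averaging: $|\int f\rho_W\,d\mu-\mu f|>2\sigma(f)\epsilon+\epsilon^2$. By (\ref{bern}) we have $\Delta(\rho_W)>\epsilon^2$ almost surely, which contradicts Theorem \ref{info}. The second inequality in (i) follows from the first, since $\sigma(f)^2\leq\mu f$ implies $2\sigma(f)\epsilon\leq\frac12\mu f+2\epsilon^2$.
\end{proof}

Part (ii) is deduced from Theorem \ref{info} in Section \ref{app:gauss}.

\section{Infinite and unconstrained classes}

\noindent\textbf{Randomized algorithms.} Let an algorithm with output $W$ select the loss $f_W$ from an arbitrary jointly measurable family with values in $[0,1]$. Since $\E\,\hat\mu f_W=\E\int f_W\rho_W\,d\mu$, inequality (\ref{bern}) and Theorem \ref{info} with $\Q=\PP$ give the following.

\begin{corollary}
If $I(W;\X)\leq v<\infty$ and $\epsilon^2=C(T(v)+\tau_1)/n$, then
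\begin{equation*}
|\E[\mu f_W-\hat\mu f_W]|\leq\epsilon+\epsilon^2\qquad\text{and}\qquad\E\,\mu f_W\leq2\,\E\,\hat\mu f_W+6\epsilon^2.
\end{equation*}
\end{corollary}

\noindent\textbf{Gauge pairs.} A gauge pair in the sense of \cite{maurer} consists of nonnegative functions $g$ and $\Phi$ such that $f(y)\leq g(y,x)+\Phi(f,x)$ for all $x,y$ and all $f\in\F$. This covers Lipschitz and smooth classes. It also covers unconstrained classes, if $\Phi(f,x)$ includes a penalty for the slope of $f$ near $x$.

\begin{corollary}
Let $(g,\Phi)$ be a gauge pair for a class $\F$ of measurable functions with values in $[0,1]$. Suppose that a set of full measure is partitioned into $N$ measurable cells, and that $g(y,x)\leq s$ whenever $x$ and $y$ share a cell. With probability at least $1-\delta$, every $f\in\F$ satisfies
\begin{equation*}
\mu f\leq\frac2n\sum_{i=1}^n\Phi(f,X_i)+2s+6C\,\frac{T(N+1)+\tau_1\ln(e/\delta)}{n}.
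\end{equation*}
\end{corollary}

\begin{proof}
Apply the second inequality of Theorem \ref{main}(i) to the indicators of the $2^N$ unions of cells. It extends to their convex hull, which contains the function $\bar f$ equal on each cell to the supremum of $f$ over that cell. Now use $f(x)\leq\bar f(x)\leq\Phi(f,x)+s$.
\end{proof}

Compared with \cite{maurer}, the maximum of $\Phi$ has become an average, and the product of covering number and mixing time has become $T(N+1)$.

\medskip\noindent\textbf{VC classes.} If the transition density is bounded, a VC class can be replaced by a finite one, and the bound on the density enters only through its logarithm. The proof is in Section \ref{app:vc}.

\begin{corollary}\label{vc}
Suppose that $P(x,\cdot)\leq M\mu$ for all $x$. Let $\F$ be a countable class of indicator functions of VC dimension $d\geq1$. Put $v=d\ln(eMn)$ and $\epsilon^2=(T(v)+v+(1+\tau_1)\ln(e/\delta))/n$. With probability at least $1-3\delta$, every $f\in\F$ satisfies $|\mu f-\hat\mu f|\leq K(\sigma(f)\epsilon+\epsilon^2)$.
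\end{corollary}

\section{The sum cannot be reduced}

The first part of the next theorem shows that $T$ has the right order in Theorem \ref{main}(i) for each individual positive chain. The other parts show that neither $T(v)$ nor $\tau_1\ln(1/\delta)$ can be avoided by a better learning algorithm. In those parts the states are $0,\dots,k$. The learner sees the path with noiseless binary labels, knows the chain and the label of state $0$, and is charged the probability of error under $\mu$. The proof is in Section \ref{app:lower}.

\begin{theorem}\label{lower}
(i) For every positive chain with $0<\tau_1<\infty$ and every integer $k\geq1$ there is a class $\F$ of at most $2^k$ nonconstant functions with values in $[0,1]$ such that
\begin{equation*}
\liminf_{n\to\infty}\sqrt n\;\E\max_{f\in\F}\frac{\mu f-\hat\mu f}{\sigma(f)}\geq\frac12\sqrt{T(k)}.
\end{equation*}

(ii) Let $t_1\geq\dots\geq t_k\geq1$ and $n\geq t_1+\dots+t_k$. There is a reversible chain with $\tau_j\leq t_j$ for $j\in[k]$ on which every learner has, for some labeling, expected risk at least $(t_1+\dots+t_k)/(8en)$.

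(iii) Let $t_1\geq1$, $0<\delta<1/4$ and $n\geq t_1\ln\frac1{4\delta}$. There is a chain on two states with $\tau_1\leq t_1$ on which every learner has, for some labeling and with probability at least $\delta$, risk at least $\frac{t_1}{4n}\ln\frac1{4\delta}$.
\end{theorem}

In particular the orders in Example 3 are exact. For Brownian motion on a torus the mixing time is additive in dimension one, additive up to a logarithm in dimension two, and not additive in higher dimensions. This is also the dividing line between recurrence and transience in Euclidean space.

Part (iii) calls for a comment, because Theorem 3.2 of \cite{maurer} has the confidence term $e\ln(1/\delta)/(n-\tau)$, without a factor $\tau$. In that form the statement does not hold. Take two states at distance $1$, redraw the state uniformly with probability $2/\tau$ at each step, and let $n=2\tau$ and $\delta=e^{-5}$. Then $\varphi(\tau)\leq e^{-2}$. For large $\tau$ the path is constant with probability at least $(1-2/\tau)^{2\tau}>\delta$. On this event the missing mass estimate vanishes, and the indicator of the other state has training loss $0$ and risk $1/2$. The claimed bound is at most $e^{-2}+5e/\tau$. The gap in the proof is that conditioning on $X_1,\dots,X_{k-1}$ is identified with conditioning on $X_1,\dots,X_{k-\tau}$. We make no use of that theorem. Our results confirm its intended message, that the mixing time need not multiply the complexity.

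\section{Recurrence}\label{sec:rec}

Mixing is slow when $P$ has an eigenvalue near the unit circle. For a normal operator a long relaxation time needs more, namely spectrum near the point $1$. An observable which oscillates averages out even if it is remembered forever. The next two examples use the inequality
\begin{equation}
|1-ae^{i\theta}|=\sqrt{(1-a)^2+4a\sin^2(\theta/2)}\geq\max\{1-a,\,|\sin(\theta/2)|\}\qquad(0\leq a\leq1). \label{circle}
\end{equation}

\noindent\textbf{Periodic motion.} The leading example of \cite{maurer} advances one step on a cycle of length $N$, except that with probability $p$ it jumps to a uniform position. Its mixing time is of order $1/p$. The operator $P$ is normal, with eigenvalues $(1-p)e^{2\pi im/N}$ for the nonzero residues $m$, $|m|\leq N/2$. By (\ref{circle}) the corresponding singular value of $L$ is at least $2|m|/N$. Hence $\tau_j\leq N/j$ for $j<N$, and $\tau_j=0$ for $j\geq N$. Even after adding arbitrary observation noise as in Example 2,
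\begin{equation*}
T(v)\leq N(1+\ln N)+v\qquad\text{for all }p\in[0,1].
\end{equation*}
The mixing time has disappeared.

\medskip\noindent\textbf{Quasiperiodic motion.} Let $X_{i+1}=X_i+\omega+\eta Z_i$ modulo $1$, with independent standard normal $Z_i$ and $0<\eta<1$. The mixing time $\tau$ is of order $\eta^{-2}$. Suppose that $\dist(m\omega,\mathbb{Z})\geq c/|m|$ for all $m\neq0$, as is the case for the golden ratio. The eigenvalues of $P$ are $\exp(2\pi im\omega-2\pi^2\eta^2m^2)$.

If the singular value of $L$ at frequency $m$ is at most $x\leq1/2$, then (\ref{circle}) gives $|m|\leq\sqrt x/\eta$ and $\dist(m\omega,\mathbb{Z})\leq x/2$. In this range of $m$, including $m=0$, the points $m\omega$ are at least $c\eta/(2\sqrt x)$ apart on the circle. So at most $2x^{3/2}/(c\eta)$ nonzero frequencies qualify. It follows that $\tau_j\leq\max\{2,(2/(c\eta j))^{2/3}\}$, and
\begin{equation*}
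\tau_1=O(\tau^{1/3}),\qquad T(v)=O\big(v+(v\tau)^{1/3}\big).
\end{equation*}
Every class with $v\ll\tau$ thus generalizes well before the chain has mixed, however irregular its members are.

\medskip\noindent\textbf{A pathwise bound.} The slow modes can also be handled by looking at what the path has actually done. For a slow space $S$, with fixed versions of a basis, let
\begin{equation*}
\mathrm{disc}_S(\X)=\sup_{u\in S,\ c\in\R}\big|\hat\mu\{u>c\}-\mu\{u>c\}\big|.
\end{equation*}
This is the discrepancy of the path for halfspaces in the slow coordinates. It does not depend on the loss class.

\begin{theorem}\label{path}
Let $S$ be a slow space for $t$, where $\tau_1=\infty$ is allowed. Let $\F$ be a finite class of measurable functions with values in $[0,1]$. With probability at least $1-\delta$,
\begin{equation*}
\max_{f\in\F}|\mu f-\hat\mu f|\leq\mathrm{disc}_S(\X)+4\sqrt{\frac{t\,(2\ln(2|\F|/\delta)+1)}{n}}.
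\end{equation*}
\end{theorem}

The proof is in Section \ref{app:path}. Once the path is evenly spread over the slow coordinates, whether by mixing or by recurrence, the remaining error is governed by the fast time $t$ alone.

\section{Conclusion and limitations}

For stationary Markov chains we have shown that

\begin{itemize}
\item the product of complexity and mixing time can be replaced by the sum $\tau_1+\dots+\tau_v$,
\item this needs neither small training error, nor low dimension, nor $\varphi$-mixing, and
\item the sum has the optimal order for every positive chain.
\end{itemize}

\noindent The results have the following limitations.

\begin{itemize}
\item The data must come from a Markov chain, possibly hidden, and the relaxation times are not estimated from the sample. To evaluate Theorem \ref{path} one must know the slow coordinates and their distribution.
\item For a given nonreversible chain the sum need not be sharp. For the deterministic cycle $T(N)$ is of order $N\ln N$, although $N$ steps suffice.
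\item The extension to VC classes assumes a bounded transition density, and the constants have not been optimized.
\end{itemize}

\appendix

\section{Remaining proofs}

\subsection{Proof of Lemma \ref{slow}}\label{app:lemma}

(i) The case $m=0$ is trivial, so let $m\geq1$. Let $\nu$ be the stationary law of $(X_1,X_{1+m})$. For $i\in[n]$ let $\rho_i$ be the $\mu$-density of $X_i$ under $\Q$, and put $\rho_i=0$ for all other integers $i$. Then $r^2=\frac1n\sum_i\rho_i$. The function $(a,b)\mapsto(\sqrt a-\sqrt b)^2$ is convex and homogeneous of degree one, hence subadditive. So (\ref{form}) gives
\begin{equation}
2\langle r,(I-P^m)r\rangle\leq\frac1n\sum_{i\in\mathbb{Z}}\int\Big(\sqrt{\rho_i(x)}-\sqrt{\rho_{i+m}(y)}\Big)^2d\nu(x,y). \label{lag}
\end{equation}
There are at most $2m$ indices for which exactly one of $i$ and $i+m$ lies in $[n]$. Each of them contributes $1$ to the sum.

Suppose both lie in $[n]$, and let $q_i(x,y)$ be the $\nu$-density of $(X_i,X_{i+m})$ under $\Q$. The functions $\rho_i(x)$ and $\rho_{i+m}(y)$ are also probability densities relative to $\nu$. Put
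\begin{equation*}
\alpha_i=\int q_i\ln\frac{q_i(x,y)}{\rho_i(x)}\,d\nu,\qquad\beta_i=\int q_i\ln\frac{q_i(x,y)}{\rho_{i+m}(y)}\,d\nu.
\end{equation*}
Compare both square roots in (\ref{lag}) with $\sqrt{q_i}$, and bound the squared distances by relative entropies. This shows that the $i$-th integral is at most $2\alpha_i+2\beta_i$.

Now $\alpha_i$ is the mean relative entropy of the $\Q$-law of $X_{i+m}$ given $X_i$, with respect to $P^m(X_i,\cdot)$. Restrict the path to one residue class of times modulo $m$. Under $\PP$ the restriction is a Markov chain with kernel $P^m$, and by data processing the restricted laws have relative entropy at most $D$. By convexity, $\alpha_i$ can only increase if we condition on all earlier coordinates of the class as well. The chain rule then shows that the $\alpha_i$ of one class sum to at most $D$. Hence $\sum_i\alpha_i\leq mD$.

The reversed path is also a Markov chain under $\PP$, so the same argument gives $\sum_i\beta_i\leq mD$. The right side of (\ref{lag}) is therefore at most $(4mD+2m)/n$.

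(ii) We have $(I+tL)^{-1}=\sum_{m\geq0}p_mP^m$, where $p_m=t^m/(1+t)^{m+1}$ is a probability distribution with mean $t$. Let $u=(I+tL)^{-1}r$, so that $r-u=tLu$. By (\ref{form}) and part (i),
\begin{equation*}
\|r-u\|^2=\langle r,r-u\rangle-t\langle u,Lu\rangle\leq\sum_mp_m\langle r,(I-P^m)r\rangle\leq\frac{t(2D+1)}{n}.
\end{equation*}
The definition of a slow space, applied to $u-\mu u$, gives $\dist(u,S+\R)\leq t\|Lu\|=\|r-u\|$. Thus $\dist(r,S+\R)\leq2\|r-u\|$. \qed

\subsection{Proof of Theorem \ref{main}(ii)}\label{app:gauss}

For $u\in L_2^0$ put $\|u\|_*^2=\langle u,L^{-1}u\rangle$. Positivity gives $\|u\|_*\geq\|u\|$. Since $L$ is invertible on $L_2^0$, the chain is ergodic and the central limit theorem of \cite{gordin} applies: $\sqrt n\,\hat\mu u$ is bounded in mean square and converges in law to a centered normal variable of variance
\begin{equation}
2\|u\|_*^2-\|u\|^2\geq\|u\|_*^2. \label{clt}
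\end{equation}
By linearity the convergence holds jointly for finitely many $u$. So $G(\F)$ exists and equals $\E\max_fZ_f$ for a centered Gaussian family $(Z_f)$. Its canonical distance $(\E(Z_f-Z_{f'})^2)^{1/2}$ dominates the $\|\cdot\|_*$-distance of the centered functions.

The majorizing measure theorem (\cite{talagrand}) provides successively finer partitions $\mathcal{A}_j$ of $\F$, with $|\mathcal{A}_0|=1$ and $|\mathcal{A}_j|\leq2^{2^j}$, such that
\begin{equation}
\sum_{j\geq0}2^{j/2}d_j(f)\leq K\,G(\F)\quad\text{for all }f\in\F. \label{mm}
\end{equation}
Here $d_j(f)$ is the diameter, in the canonical distance, of the cell of $\mathcal{A}_j$ containing $f$. We may assume that some $\mathcal{A}_J$ consists of singletons.

Let $F$ be the first maximizer of $\mu f-\hat\mu f$, and let $W_j$ be its cell in $\mathcal{A}_j$. Put $u=\mu F-F$, $u_j=\E[u|W_j]$ and $\rho_j=\rho_{W_j}$. Both sequences are martingales, with $\rho_0=1$, $u_J=u$, $u_j\in L_2^0$ and $|u_j|\leq1$. Hence
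\begin{equation*}
\E\max_f(\mu f-\hat\mu f)=\E\langle\rho_J,u\rangle=\sum_{j=1}^J\E\langle\rho_j-\rho_{j-1},u_j-u_{j-1}\rangle.
\end{equation*}
Decompose $\rho_j=1+y_j+z_j$, where $y_j=2-4/(1+\rho_j)$ and $z_j=\psi(\rho_j)$.

By convexity $(z_j)$ is a nonnegative submartingale, and $z_0=0$. Its contribution to the sum is
\begin{equation*}
\E\langle z_J,u\rangle-\sum_{j=1}^J\E\big\langle\E[z_j-z_{j-1}|W_{j-1}],u_{j-1}\big\rangle\leq2\,\E\,\mu z_J=2\,\E\,\Delta(\rho_J).
\end{equation*}
By Theorem \ref{info} this is at most $2C(T(v)+\tau_1)/n$.

The contribution of $(y_j)$ is $\sum_j\E\langle y_j,u_j-u_{j-1}\rangle$. Let $\ell_j$ be minus the logarithm of the probability of the realized value of $W_j$. As $W_j$ is a function of $\X$, this is the relative entropy of the conditional law of $\X$ with respect to $\PP$. The map $x\mapsto2-4/(1+x^2)$ is $3$-Lipschitz. So (\ref{form}) and Lemma \ref{slow}(i) give $\langle y_j,Ly_j\rangle\leq9(2\ell_j+1)/n$. Both $u_j$ and $u_{j-1}$ are averages of functions $\mu f-f$ with $f$ in the cell $W_{j-1}$. Therefore
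\begin{equation*}
\langle y_j,u_j-u_{j-1}\rangle\leq\langle y_j,Ly_j\rangle^{1/2}\,\|u_j-u_{j-1}\|_*\leq3\sqrt{\frac{2\ell_j+1}{n}}\;d_{j-1}(F).
\end{equation*}
Finally $\Pr\{\ell_j>x\}\leq|\mathcal{A}_j|e^{-x}$, so $\E(\ell_j-2^{j+1})_+\leq e^{-2^j}$. It follows that
\begin{equation*}
\sum_{j=1}^J\E\Big[\sqrt{2\ell_j+1}\;d_{j-1}(F)\Big]\leq\E\sum_{j=1}^J\sqrt{2^{j+2}+1}\;d_{j-1}(F)+d_0\sum_{j=1}^J\sqrt{2e^{-2^j}},
\end{equation*}
where $d_0$ is the diameter of $\F$. By (\ref{mm}) the right side is at most $K\,G(\F)$. \qed

\subsection{Proof of Corollary \ref{vc}}\label{app:vc}

We may assume $\delta\geq e^{-n}$, since otherwise $\epsilon>1$. As in the coupling of \cite{hrs}, generate the path by rejection sampling from independent $Z_1,Z_2,\dots$ with law $\mu$. A proposal is accepted with probability equal to the required density divided by $M$. Given the past, each proposal is accepted with probability $1/M$. Let $N=\lceil8Mn\rceil$. By Chernoff's bound the path is a subsequence of $Z_1,\dots,Z_N$, except with probability at most $e^{-3n}\leq\delta$.

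A class of VC dimension $d$ has a $\theta$-net in $L_1(\mu)$ of log-cardinality at most $Kd\ln(e/\theta)$ (\cite{haussler}). Take $\theta=1/N$, and let $f'$ be the member of the net nearest to $f$. Apply the relative VC inequality (\cite{bbl}, Theorem 5.1) to the class of symmetric differences. It says that, with probability at least $1-\delta$, for all $f,f''\in\F$,
\begin{equation*}
\sum_{i=1}^N|f-f''|(Z_i)\leq2N\mu|f-f''|+K\big(d\ln(eN)+\ln(1/\delta)\big).
\end{equation*}
On both events $\hat\mu|f-f'|\leq K\epsilon^2$ for every $f$. Moreover $\mu|f-f'|\leq\epsilon^2$ and $\sigma(f')\leq\sigma(f)+\epsilon$. Now apply Theorem \ref{main}(i) to the net, and use $T(Kv)\leq K\,T(v)$ for $K\geq1$. \qed

\subsection{Proof of Theorem \ref{lower}}\label{app:lower}

(i) Decreasing $k$ if necessary, we may assume $k\leq\dim L_2^0$. By the min-max principle and the density of bounded functions, there are bounded orthonormal $\phi_1,\dots,\phi_k\in L_2^0$ such that the numbers $a_j=\|\phi_j\|_*$ satisfy $\sum_ja_j^2\geq T(k)/2$. Let $\F$ consist of the functions $\frac12+\kappa\sum_j\pm a_j\phi_j$, with $\kappa>0$ so small that their values lie in $[0,1]$. Then
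\begin{equation*}
\max_{f\in\F}\frac{\mu f-\hat\mu f}{\sigma(f)}=\Big(\sum_ja_j^2\Big)^{-1/2}\sum_ja_j|\hat\mu\phi_j|.
\end{equation*}
By (\ref{clt}), $\liminf_n\sqrt n\,\E|\hat\mu\phi_j|\geq\sqrt{2/\pi}\,a_j$. The lower limit in the theorem is therefore at least $\sqrt{T(k)/\pi}$.

For the other two parts put $t_0=1$, and let $\mu$ be a distribution on $\{0,\dots,k\}$ with $\mu(0)\geq1/2$. Let $\lambda$ be the distribution proportional to $\mu(i)/t_i$, so that $\lambda(i)\leq2\mu(i)/t_i$. From state $i$ the chain draws a new state from $\lambda$ with probability $1/t_i$, and otherwise stays. It is reversible with respect to $\mu$, and
\begin{equation*}
u(i)-\lambda u=t_i\,(Lu)(i).
\end{equation*}
Thus $u$ is within distance $t_j\|Lu\|$ of the span of the constants and the indicators of the states $1,\dots,j-1$. Projecting onto $L_2^0$ shows that $\tau_j\leq t_j$.

The path misses a state $i\geq1$ with probability at least
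\begin{equation}
(1-\mu(i))(1-\lambda(i))^{n-1}\geq\tfrac12\big(1-2\mu(i)/t_i\big)^{n-1}. \label{miss}
\end{equation}
If the labels of $1,\dots,k$ are independent fair coins, any learner mislabels a missed state with conditional probability $1/2$. It suffices to prove the bounds on average over these labels.

(ii) Take $\mu(i)=t_i/(2n)$ for $i\in[k]$. Then (\ref{miss}) is at least $1/(2e)$, and the expected risk is at least $\sum_{i\in[k]}\mu(i)/(4e)$.

(iii) Take $k=1$ and $\mu(1)=\frac{t_1}{4n}\ln\frac1{4\delta}\leq\frac14$. Since $1-x\geq e^{-2x}$ for $0\leq x\leq1/2$, the expression (\ref{miss}) is at least $2\delta$. So state $1$ is mislabeled with probability at least $\delta$. \qed

\subsection{Proof of Theorem \ref{path}}\label{app:path}

Let $2\kappa$ be the last term in the bound. Fix $f\in\F$ and a sign, and suppose that the event
\begin{equation*}
E=\{\pm(\hat\mu f-\mu f)>\mathrm{disc}_S(\X)+2\kappa\}
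\end{equation*}
has probability greater than $\delta/(2|\F|)$. Let $\rho=r^2$ be the occupation density of $\Q=\PP(\cdot\,|E)$. The proof of Lemma \ref{slow} did not use $\tau_1<\infty$, so there is $w\in S+\R$ with $\|r-w\|\leq\kappa$.

Put $A=\{r>1\}$ and $B=\{w>1\}$. On their symmetric difference $|r-1|\leq|r-w|$. Hence
\begin{equation*}
\int_A(\rho-1)\,d\mu-\int_B(\rho-1)\,d\mu=\int_{A\triangle B}|r-1|(r+1)\,d\mu\leq\|r-w\|\,\|r+1\|\leq2\kappa.
\end{equation*}
Since $0\leq f\leq1$, and $B$ is one of the sets in the definition of the discrepancy,
\begin{equation*}
\big|\E_{\Q}\,\hat\mu f-\mu f\big|\leq\int_A(\rho-1)\,d\mu\leq\E_{\Q}\,\mathrm{disc}_S(\X)+2\kappa.
\end{equation*}
This contradicts the definition of $E$. A union bound over the functions and the two signs completes the proof. \qed

\end{document}
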